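\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}[section]

\title{Best-of-K Lower Bounds by Adding Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the lower bound of Simchowitz, Jamieson and Recht for Best-of-K bandits with dependent arms. The hard instance is a symmetric distribution perturbed by one parity function, and each alternative adds a second parity. The marginals and the gap are then read off by linearity, and all three feedback models reduce to one Bernoulli estimate. This short argument covers every gap up to a quarter of the largest one allowed, and both special cases stated in the theorem. For the largest gaps, we show that the alternatives required by the original proof need not exist, and we supply a separate argument. Together these prove the theorem for all parameters, with its original constants.
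\end{abstract}

\section{Introduction}
This paper concerns the Best-of-K problem: given dependent binary random variables $X_1,\dots,X_n$, find the $k$-set $S$ that maximizes $\E[\max_{i\in S}X_i]$ by querying one $k$-set at a time. The main theorem of Simchowitz, Jamieson and Recht \cite[Theorem 2.1]{SJR} says that a learner can be forced to pay separately for each of the $\binom nk$ sets. We give a self-contained proof.

\subsection{Motivation}
The bound holds because the parity of $k$ bits is invisible to a query that misses one of them. In \cite{SJR} the parity is planted through latent random variables, so independence, symmetry, the gap and the divergences each need their own calculation. Working directly with the probability mass function removes these calculations. It also exposes the one real constraint, which is that two planted parities must leave the masses nonnegative.

\subsection{Problem Description}
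Let $\nu$ be a distribution on $\{0,1\}^n$. In each round the learner queries a set $Q\in\binom{[n]}k$, and a fresh $X\sim\nu$ is drawn. \emph{Bandit} feedback reveals $\max_{i\in Q}X_i$. \emph{Marked-bandit} feedback reveals a uniformly random $i\in Q$ with $X_i=1$, called the mark, or reports that there is none. \emph{Semi-bandit} feedback reveals $X_Q=(X_i)_{i\in Q}$.

The \emph{loss} of $Q$ is $\P(X_Q=0)$, which is one minus its expected reward. A set is \emph{optimal} if it has the least loss, and the \emph{gap} $\Delta$ is the difference between the two least losses. The learner may be adaptive and randomized. It stops after $T$ queries, of which $T_Q$ are to $Q$, and returns a set $\widehat S$. It is \emph{$\delta$-correct} if, under every distribution with a unique optimal set, it returns a different set with probability at most $\delta$. Throughout,
\[
N=\binom nk,\qquad L=\log\frac1{2\delta},
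\]
and $\delta<1/2$, since otherwise the bounds are vacuous.

\subsection{Related Work}
The planted parity, and the observation that symmetry makes the mark uninformative, are due to \cite{SJR}. We know of no other proof of their theorem. The closest later work is by Cesa-Bianchi and Papini \cite{CP}, who combine an explicit parity perturbation with the averaging argument of Han, Wang and Chen \cite{HWC} to bound minimax regret under winner feedback. A bound of order $NL$ on a single instance raises an additional issue, since the alternatives must plant a second set while keeping the first.

Our change of measure is of the standard kind \cite{KCG}. The fact that a correct learner rarely stops at a tie belongs to the theory of tests of power one \cite{RS}, and appears for bandits in Kaufmann, Koolen and Garivier \cite[Lemma 9]{KKG}. In Appendix~\ref{large} we move the best set and its competitor toward each other, as Garivier and Kaufmann \cite{GK} do for arms. We prove the forms of these facts that we need.

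\subsection{Our Contributions}
\begin{itemize}
\item We replace the argument of \cite[Appendix E]{SJR} with the four short steps of Appendix~\ref{main}. In the notation of Theorem~\ref{thm}, these suffice whenever $\epsilon\le1/2$ or $\Delta\le2^{-k-2}$, and they give both special cases.
\item We show that a step of the original argument fails for the largest gaps (Section~\ref{obstruction}). Appendix~\ref{large} proves that the theorem nevertheless holds there. This repair is elementary, but it needs three cases and a small table.
\end{itemize}

\section{Lower Bound for Dependent Arms}
For intuition, let $k=2$ and write $s_i=(-1)^{x_i}$. Relative to fair coins, the density $1-\eta s_1s_2$ lowers the loss of $\{1,2\}$ by $\eta/4$ and leaves every other pair uniform. If $\eta\le1/2$, then $1-\eta s_1s_2-\eta s_is_j$ is also a density. It makes $\{i,j\}$ tie with $\{1,2\}$, and only the query $\{i,j\}$ can tell the two densities apart. So every pair must be examined. The general statement is as follows.

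\begin{theorem}[Dependent arms, \cite{SJR}]\label{thm}
Let $2\le k<n$, $\epsilon\in(0,1]$ and $\mu\in(0,1/2]$. There is a distribution $\nu$ with gap $\Delta=\epsilon\mu^k$ on which every $\delta$-correct learner satisfies
\begin{align*}
(i)\quad \E_\nu T&\ge\tfrac43\Big(1-\epsilon\big(\tfrac{\mu}{1-\mu}\big)^k\Big)\big(1-(1-\mu)^k\big)(1-\mu)^k\,N\Delta^{-2}L&&\text{(bandit or marked-bandit)},\\
(ii)\quad \E_\nu T&\ge\tfrac23\,\mu^{2k}(1-\epsilon)\,N\Delta^{-2}L&&\text{(semi-bandit)}.
\end{align*}
Moreover, each $0<\Delta\le(2k)^{-k}$ is the gap of an instance that requires $\frac13N\Delta^{-2}L$ bandit or marked-bandit queries in expectation, and each $0<\Delta\le2^{-k-1}$ is the gap of one that requires $\frac13 2^{-2k}N\Delta^{-2}L$ semi-bandit queries.
\end{theorem}

\subsection{Comparison with the Original Proof}
One identity, Equation~\eqref{marginal}, replaces the proof of independence, the proof of invariance under relabeling, and the binomial sums for the gap. The semi-bandit divergence becomes the divergence of a single parity bit, so no chain rule over latent variables is needed. Finally, our alternatives tie with the best set instead of beating it. This yields $\log\frac1{2\delta}$ directly, whereas the published version of the lemma used in \cite{SJR} yields $\log\frac1{2.4\delta}$ \cite{KCG}.

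\subsection{Can a Second Parity Always Be Hidden?}\label{obstruction}
The original proof asserts that every set $S$ can be made to beat the optimal set $S^*$ without changing the marginal of any other $k$-set. This is impossible when $\mu=1/2$ and $\epsilon>1/2$. Write
\[
\chi_A(x)=(-1)^{\sum_{i\in A}x_i}.
\]
For $\mu=1/2$, the instance of \cite{SJR} has density $1-\epsilon\chi_{S^*}$ relative to fair coins. Let $S$ differ from $S^*$ in one arm, and suppose such an alternative exists. Under it, $\E\chi_{S^*}=-\epsilon$ and $\E\chi_{S^*\triangle S}=0$. Every proper subset of $S$ is still uniform, so $S$ can match $S^*$ only if $\E\chi_S\le-\epsilon$. Then
\[
0\le\E[(1+\chi_{S^*})(1+\chi_S)]\le1-2\epsilon,
\]
a contradiction. This is why the largest gaps are treated separately.

\begin{thebibliography}{9}
\bibitem{SJR} M. Simchowitz, K. Jamieson and B. Recht. Best-of-K bandits. \emph{COLT}, PMLR 49:1440--1489, 2016. Numbering follows arXiv:1603.02752.
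\bibitem{CP} N. Cesa-Bianchi and M. Papini. $m$-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.
\bibitem{HWC} Y. Han, Y. Wang and X. Chen. Adversarial combinatorial bandits with general non-linear reward functions. \emph{ICML}, 2021. arXiv:2101.01301.
\bibitem{KCG} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016. arXiv:1407.4443.
\bibitem{RS} H. Robbins and D. Siegmund. The expected sample size of some tests of power one. \emph{Annals of Statistics}, 2:415--436, 1974.
\bibitem{KKG} E. Kaufmann, W. Koolen and A. Garivier. Sequential test for the lowest mean: from Thompson to Murphy sampling. \emph{NeurIPS}, 2018. arXiv:1806.00973.
\bibitem{GK} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016. arXiv:1602.04589.
\end{thebibliography}

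\appendix
\section{Proof of the Lower Bound}\label{main}
Set $S^*=[k]$ and
\[
\eta=2^k\Delta\le\epsilon,\qquad q=(1-\mu)^k,\qquad V=(q-\Delta)(1-q),\qquad v(u)=u(1-u).
\]
The right sides of (i) and (ii) are then $\frac43V\Delta^{-2}NL$ and $\frac23(1-\epsilon)\epsilon^{-2}NL$. If $\eta=1$, both vanish and the density $1-\chi_{S^*}$ has the required gap. So assume $\eta<1$.

Let $\KL_Q(\nu,\nu')$ be the Kullback--Leibler divergence between the laws of the feedback to $Q$ under $\nu$ and $\nu'$. We use the following lemma, proved at the end of this section.

\begin{lemma}[Ties]\label{tie}
If $\nu'$ has at least two optimal sets and every $\KL_Q(\nu,\nu')$ is finite, then every $\delta$-correct learner with $\E_\nu T<\infty$ satisfies $\sum_Q\E_\nu[T_Q]\,\KL_Q(\nu,\nu')\ge L$.
\end{lemma}

Since we are bounding $\E_\nu T$ from below, we always assume that it is finite.

\medskip\noindent\textbf{Step 1: The instance.}
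Let $U$ be the uniform distribution on $\{0,1\}^n$, and let $\sigma_A=\chi_AU$, a signed measure. Fix a \emph{base} $\lambda=wU+(1-w)\pi$, where $\eta\le w\le1$ and the distribution $\pi$ is exchangeable, that is, invariant under permuting the arms. All $k$-sets have the same loss $p$ under $\lambda$.

Summing $\sigma_A$ over any one coordinate in $A$ gives zero. Hence, using a subscript $Q$ on $\lambda$ and $U$ for the marginal on a $k$-set $Q$,
\begin{equation}\label{marginal}
\lambda+\sum_{|A|\ge k}\alpha_A\sigma_A\quad\text{has marginal}\quad\lambda_Q+\alpha_Q\chi_QU_Q,\quad\text{and gives $Q$ loss}\quad p+2^{-k}\alpha_Q.
\end{equation}
Our instance is $\nu=\lambda-\eta\sigma_{S^*}$. It is a distribution because $w\ge\eta$. It gives $S^*$ loss $p-\Delta$ and every other $k$-set loss $p$.

\medskip\noindent\textbf{Step 2: The divergences.}
Let $\nu'$ be another distribution of the form \eqref{marginal} with the same base. Suppose the coefficients $\alpha_Q$ of $\nu$ and $\nu'$ lie in $[-\eta,\eta]$ and differ by $\theta\eta$. We claim that
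\begin{equation}\label{kl}
\KL_Q(\nu,\nu')\le\frac{\theta^2}{H},\qquad
H:=\begin{cases}2v(p-\Delta)/\Delta^2&\text{bandit or marked-bandit, if }p\le1/2,\\[2pt]
2(w^2-\eta^2)/(w\eta^2)&\text{semi-bandit, if }w>\eta.\end{cases}
\end{equation}
Both cases follow from the Bernoulli estimate
\[
d(y,z):=\KL(\mathrm{Ber}(y),\mathrm{Ber}(z))=\int_y^z\frac{u-y}{v(u)}\,du\le\frac{(y-z)^2}{2\min\{v(y),v(z)\}}.
\]

\emph{Bandit and marked-bandit feedback.} The marginal in \eqref{marginal} is exchangeable, so the mark, when there is one, is uniform on $Q$ under both laws. The divergence is therefore that of the event $X_Q=0$. Its two probabilities differ by $\theta\Delta$ and lie in $[p-\Delta,p+\Delta]$, where $v\ge v(p-\Delta)$.

\emph{Semi-bandit feedback.} The component $(1-w)\pi$ is common to both laws. By convexity, the divergence is at most $w$ times that between the remaining components, which have the form $(1+\alpha_Q\chi_Q/w)U_Q$. These are uniform given the parity, which is even with probability $(1+\alpha_Q/w)/2$. The two probabilities differ by $\theta\eta/(2w)$, and $v\ge(1-\eta^2/w^2)/4$ at both.

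\medskip\noindent\textbf{Step 3: Adding a second parity.}
Suppose $w\ge2\eta$. For $S\ne S^*$ put $\nu^S=\nu-\eta\sigma_S$, and put $\nu^{S^*}=\lambda$. Each $\nu^S$ is a distribution with at least two optimal sets, and it differs from $\nu$ only in the coefficient of $S$. Lemma~\ref{tie} and \eqref{kl} give $\E_\nu T_S\ge HL$ for every $S$. Hence
\begin{equation}\label{sum}
\E_\nu T\ge NHL.
\end{equation}

\noindent\textbf{Step 4: Choosing the base.}
Let $\pi$ be the point mass at the zero vector, so that $p=1-w(1-2^{-k})$. Choose $p=\min\{q,1/2\}$, which corresponds to
\[
w=w_0:=\frac{1-\min\{q,1/2\}}{1-2^{-k}}\in[1/2,1].
\]
Suppose that $w_0\ge2\eta$. We have $v(p-\Delta)\ge V$: this is clear if $p=q$, and otherwise $v(p-\Delta)=\frac14-\Delta^2\ge\frac14(1-\Delta)^2\ge V$, as $\Delta\le\frac14$. So \eqref{sum} gives (i), with $2$ in place of $\frac43$. For semi-bandit feedback, $H\ge\frac32w_0\eta^{-2}\ge\frac34\epsilon^{-2}$, so \eqref{sum} gives (ii).

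The condition $w_0\ge2\eta$ clearly holds if $\Delta\le2^{-k-2}$. It also holds if $\epsilon\le1/2$. Indeed, each nonzero outcome of $k$ independent $\mathrm{Ber}(\mu)$ bits has probability at least $\mu^k$, so $1-q\ge(2^k-1)\mu^k$ and $w_0\ge\eta/\epsilon$.

The two special cases follow. If $\Delta\le(2k)^{-k}$, choose $p=1/2$. Then $w\ge\frac12\ge2\eta$, and \eqref{sum} holds with $H=(\frac12-2\Delta^2)\Delta^{-2}\ge\frac13\Delta^{-2}$. If $\Delta\le2^{-k-1}$, apply (ii) with $\mu=1/2$ and $\epsilon=2^k\Delta\le1/2$.

This proves Theorem~\ref{thm} except when $w_0<2\eta$, which is the subject of Appendix~\ref{large}.

\subsection{Proof of Lemma~\ref{tie}}
Let $e_i$ denote the $i$-th unit vector, and let $S$ be optimal under $\nu'$. Mixing into $\nu'$ any positive amount of the uniform law on $\{e_i:i\in S\}$ makes $S$ the unique optimal set. For fixed $t$, the probability of $\{T\le t,\ \widehat S\ne S\}$ is continuous in the distribution, so it is at most $\delta$ under $\nu'$ itself. Let $t\to\infty$ and apply this to two different optimal sets. This gives $\P_{\nu'}(T<\infty)\le2\delta$.

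Let $\Lambda$ be the log-likelihood ratio of $\nu$ to $\nu'$ for the feedback up to time $T$. Summing over stopped transcripts gives $\E_\nu e^{-\Lambda}\le\P_{\nu'}(T<\infty)$. By Wald's identity and Jensen's inequality,
\[
\sum_Q\E_\nu[T_Q]\,\KL_Q(\nu,\nu')=\E_\nu\Lambda\ge-\log\E_\nu e^{-\Lambda}\ge L.\tag*{$\square$}
\]

\section{The Largest Gaps}\label{large}
\subsection{Preliminaries}
When there is too little mass to add two parities, we can multiply them instead. This creates a third parity on $S^*\triangle S$, which is harmless if $S$ is far from $S^*$. Put $m=n-k$, and let $\psi(j)$ be $0$, $\frac12$ or $1$ according as $j<k/2$, $j=k/2$ or $j>k/2$. We count the far sets by
\[
M=\sum_{S}\psi(|S\setminus S^*|)=\sum_j\psi(j)\binom kj\binom mj,\qquad
R=\begin{cases}(1+\sqrt M)^2&\text{if }M>0,\\4&\text{if }M=0.\end{cases}
\]
The next three lemmas are proved in Section~\ref{proofs}.

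\begin{lemma}[Multiplying parities]\label{product}
The instance of Step 1 satisfies $\E_\nu T\ge RHL$, with $H$ and its conditions as in \eqref{kl}.
\end{lemma}

\begin{lemma}[Counting far sets]\label{count}
(a) If $n\ge2k$ then $M\ge N/2$. If $n<2k$ then $N-2M\le4^k/n$.

(b) For $k=2,3,4$, the ratio $R/N$ is at least $1,\frac7{10},\frac5{12}$ respectively. For $k\ge5$ and $m\ge k/2$, it is at least $2^{3-k}$.
\end{lemma}

If $m<k/2$ there are no far sets, but a parity can then be imitated with half the mass. Let $U|_B$ be the restriction of $U$, not renormalized, to the set $B$ of vectors with at most $m+1$ ones. The law of the feedback is linear in the distribution, so it is defined for signed measures too.

\begin{lemma}[Thinning]\label{thin}
If $m<k/2$, then for each $k$-set $S$ there is a signed measure $\tilde\sigma_S$, with $|\tilde\sigma_S|\le U|_B$ pointwise, that induces the same marked-bandit feedback as $\sigma_S$ at every query.
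\end{lemma}

\subsection{Completing the Proof of Theorem~\ref{thm}}
Assume $w_0<2\eta$, so that $\epsilon>1/2$, and write $\gamma=2^{-k}$. Then $1-q<2\eta(1-\gamma)$. Also $q\Delta\le(\mu(1-\mu))^k\le\gamma^2$, so $q-\Delta\le\gamma(1-\eta^2)/\eta$. Therefore
\[
V\le2\gamma(1-\gamma)(1-\eta^2).
\]
Each base below has $p\le1/2$ and $p-\Delta\ge c(1-\eta)$ for some $c\in(0,1/2]$. For such a base, $v(p-\Delta)\ge v(c(1-\eta))\ge c(1-\eta^2)/2$. Hence a marked-bandit bound $\E_\nu T\ge R'HL$ implies (i) as soon as
\begin{equation}\label{goal}
cR'\ge\tfrac83\gamma(1-\gamma)N.
\end{equation}

\noindent\textbf{Case 1: $R\ge N/3$.}
In Step 1, take $w=(2+\eta)/3$ and let $\pi$ be the point mass at zero. Then $p=c(1-\eta)+\gamma\eta$ with $c=(1+2\gamma)/3$. Apply Lemma~\ref{product}. Condition \eqref{goal} reads $R/N\ge8\gamma(1-\gamma)/(1+2\gamma)$. For $k=2,3,4$ this is Lemma~\ref{count}(b), and for $k\ge5$ the right side is below $1/4$. This proves (i). For semi-bandit feedback,
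\[
H=\frac43(1-\eta)\Big(\frac1{\eta^2}+\frac3{\eta(2+\eta)}\Big).
\]
This decreases in $\eta$, and at $\eta=\epsilon>1/2$ it is at least $2(1-\epsilon)\epsilon^{-2}$. Since $\eta\le\epsilon$ and $R\ge N/3$, we get (ii).

\medskip
In the other two cases $M\le R<N/3$. By Lemma~\ref{count}, this forces $k\ge5$, $n<2k$ and $N\le3\cdot4^k/n$. Let $\pi$ now be uniform on $\{e_1,\dots,e_n\}$. Its loss is $c=m/n<1/2$.

\medskip\noindent\textbf{Case 2: $R<N/3$ and $m\ge k/2$.}
In Step 1 take $w=\eta$, so that $p=c(1-\eta)+\gamma\eta$. Here $c\ge1/3$, and $R\ge8\gamma N$ by Lemma~\ref{count}(b). So Lemma~\ref{product} and \eqref{goal} give (i).

\medskip\noindent\textbf{Case 3: $R<N/3$ and $m<k/2$.}
Since $k\ge5$, we have $2(m+1)<n$ and so $U(B)\le1/2$. Let $\lambda$ be $2\eta U|_B+(1-\eta)\pi$, with the remaining mass placed on the all-ones vector. This base is exchangeable. Every $x$ with $x_Q=0$ lies in $B$, so its loss is $p=c(1-\eta)+2\gamma\eta$. Put
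\[
\nu=\lambda-\eta\tilde\sigma_{S^*},\qquad \nu^{S^*}=\lambda,\qquad \nu^S=\nu-\eta\tilde\sigma_S\quad(S\ne S^*).
\]
By Lemma~\ref{thin} these are distributions, their marks are uniform, and their losses are given by \eqref{marginal}. The marked-bandit parts of Steps 2 and 3 use nothing else, so $\E_\nu T\ge NHL$. Since $c\ge1/(k+1)\ge\frac83\gamma$, condition \eqref{goal} holds and (i) follows.

\medskip\noindent\textbf{Semi-bandit feedback in Cases 2 and 3.}
In both instances every set other than $S^*$ is suboptimal by exactly $\Delta$, and $r:=\nu(e_{k+1})\ge(1-\eta)/n$. Form $\nu'$ by adding mass $\Delta$ at $e_{k+1}$ and dividing by $1+\Delta$. Under $\nu'$, both $S^*$ and the sets containing arm $k+1$ are optimal. For every $Q$,
\[
\KL_Q(\nu,\nu')\le\KL(\nu,\nu')=\log(1+\Delta)-r\log(1+\Delta/r)\le\frac{\Delta^2}{2r},
\]
using $z-z^2/2\le\log(1+z)\le z$ for $z\ge0$. By Lemma~\ref{tie},
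\[
\E_\nu T\ge\frac{2(1-\eta)}{\eta^2}\cdot\frac{4^k}n\,L\ge\frac23\cdot\frac{1-\epsilon}{\epsilon^2}\,NL.
\]
This is (ii), and the proof of Theorem~\ref{thm} is complete.\hfill$\square$

\subsection{Proofs of the Lemmas}\label{proofs}
\begin{proof}[Proof of Lemma~\ref{product}]
For any $S\ne S^*$, the distribution $\lambda-\frac\eta2\sigma_{S^*}-\frac\eta2\sigma_S$ has two optimal sets, and every query has divergence at most $1/(4H)$. Lemma~\ref{tie} settles the case $M=0$.

If $M>0$, put $t=1/(1+\sqrt M)$ and $a=(1-t)\eta$. For each $S$ with $|S\setminus S^*|\ge k/2$, let
\[
\nu^S=(1-w)\pi+\frac{(w-a\chi_{S^*})(w-a\chi_S)}{w}\,U
=\lambda-a\sigma_{S^*}-a\sigma_S+\frac{a^2}w\sigma_{S^*\triangle S}.
\]
Since $a\le w$ and $|S^*\triangle S|\ge k$, this is a distribution of the form \eqref{marginal}, and both $S^*$ and $S$ are optimal. Relative to $\nu$, the coefficient of $S^*$ moves by $t\eta$, and those of $S$ and $S^*\triangle S$ move by at most $(1-t)\eta$.

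Sum the inequalities of Lemma~\ref{tie} with weights $\psi(|S\setminus S^*|)$, which total $M$. The query $S^*$ collects weighted divergence at most $Mt^2/H$. Any other query $Q$ is affected only by $S=Q$ and, if $|Q\setminus S^*|=k/2$, by $S=S^*\triangle Q$. In the latter case both weights are $\frac12$, so $Q$ always collects at most $(1-t)^2/H$. As $Mt^2=(1-t)^2=M/R$, we obtain $ML\le\E_\nu[T]\cdot M/(RH)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{count}]
(a) Fix $k$ and show the dependence on $n$ by a subscript. Then $\phi_n:=M_n/N_n=\E\psi(J)$, where $J=|S\setminus S^*|$ for a uniform $k$-set $S\subset[n]$. By symmetry, $\phi_{2k}=1/2$.

Draw a uniform $k$-subset of $[n+1]$. If it contains $n+1$, replace that element by a uniformly random unused element of $[n]$. The result is a uniform $k$-subset of $[n]$, and $J$ either stays fixed or drops by one. It drops from $j$ to $j-1$ with probability
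\[
\frac{\binom kj\binom m{j-1}}{N_{n+1}}\cdot\frac j{m+1}=\frac{k\binom{k-1}{j-1}\binom m{j-1}}{(n+1)N_n}.
\]
So $\phi_n$ is nondecreasing, which settles $n\ge2k$. If $n<2k$, then $m\le k-1$, and the standard bound $\binom{k-1}{i}^2\le4^{k-1}/k$ makes this probability at most $4^{k-1}/(nN_n)$. The increments of $\psi$ sum to one, so $\phi_{n+1}-\phi_n$ obeys the same bound. Since $N_n\le N_{n+1}/2$ and $\phi_{n+1}\le1/2$,
\[
N_n-2M_n\le\tfrac12(N_{n+1}-2M_{n+1})+\frac{4^k}{2n}.
\]
The claim follows by downward induction from $n=2k$.

(b) For $k=2$ we have $M=\binom{n-1}2$ and $2\sqrt M\ge n-2$, so $R\ge M+n-1=N$. For $k\ge7$, by monotonicity of $\phi_n$ it suffices to bound $M/N$ at $m=\lceil k/2\rceil$. There
\[
\frac MN=\psi(m)\prod_{i=0}^{m-1}\frac{k-i}{k-i+m}\ge\psi(m)2^{-m}=2^{-\lfloor k/2\rfloor-1}\ge2^{3-k}.
\]
The table covers $3\le k\le6$. In the last column for each $k$, the ratio $M/N$ already meets the claimed bound, so monotonicity handles all larger $n$.
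\[
\begin{array}{c|ccccc|cccc|cc|cc}
k&3&3&3&3&3&4&4&4&4&5&5&6&6\\
n&4&5&6&7&8&5&6&7&8&8&9&9&10\\\hline
N&4&10&20&35&56&5&15&35&70&56&126&84&210\\
M&0&3&10&22&40&0&3&13&35&10&45&10&55\\
\lfloor R\rfloor&4&7&17&32&53&4&7&21&47&17&59&17&70
\end{array}
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{thin}]
Identify vectors with their supports. \emph{Thin} any $x$ with $|x|>m+1$ by replacing it with a uniformly random subset of size $m+1$. That subset still meets every $k$-set $Q$, and by symmetry the mark is still uniform on $x\cap Q$. So thinning preserves marked-bandit feedback.

Let $\tilde\sigma_S$ be the image of $\sigma_S$ under thinning. It vanishes outside $B$ and agrees with $\sigma_S$ on sets of size at most $m$. For $|y|=m+1$, put $a=|S\setminus y|$ and $b=|[n]\setminus(S\cup y)|$. The beta integral $\binom{m+1+i}{m+1}^{-1}=(m+1)\int_0^1u^i(1-u)^m\,du$ gives
\[
\tilde\sigma_S(y)=\sigma_S(y)\sum_{z\subseteq[n]\setminus y}\frac{\chi_S(z)}{\binom{m+1+|z|}{m+1}}
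=\sigma_S(y)\int_0^1(1-u)^a(1+u)^b\,(m+1)(1-u)^m\,du.
\]
Now $a+b=k-1$ and $b\le m\le(k-1)/2$, so $a\ge b$ and $0\le(1-u)^a(1+u)^b\le1$. Since $(m+1)(1-u)^m$ is a probability density on $[0,1]$, we conclude that $|\tilde\sigma_S(y)|\le2^{-n}$.
\end{proof}

\end{document}
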